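# The exact cost of unknown location and shape in elliptical density estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the asymptotic minimax risk, including the constant, for estimating an elliptical density on $\mathbb R^d$ uniformly on a compact region away from its centre. The dimension $d\ge2$ is fixed, and location and shape range over a compact set. The generator is bounded and satisfies a Hölder condition of order $s>0$ and a fourth moment condition, both with sufficiently large constants. Not knowing location and shape is asymptotically equivalent to dividing the sample size by $\max\{1,\,d(d+3)(1-2s)/4\}$. Thus it costs nothing if and only if $s\ge 1/2-2/(d(d+3))$. For estimation at a point the threshold is $s=1/2$. Below it the pointwise rate loses a logarithmic factor, and we again find the exact constant.

*AMS subject classifications:* 62G07; 62C20; 62H12

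*Keywords:* Elliptical distributions; Minimax lower bound; Exact constant; Uniform norm

## 1. Introduction

Without structural assumptions, a density on $\mathbb R^d$ can only be estimated at a rate that deteriorates with $d$. Elliptical symmetry reduces the unknowns to a function of one variable and finitely many parameters. Stute and Werner [18] and Cui and He [4] studied kernel estimators in this model with some parameters known. Liebscher [14] estimated all of them. For generators with $p\ge2$ derivatives, $p$ even, he obtained the uniform rate $(\ln n/n)^{p/(2p+1)}$ away from the mean. His key step [14, Lemma 4.5] shows that estimating the parameters has an asymptotically negligible effect. We determine how far these two conclusions can be improved by any estimator.

We write an elliptical density on $\mathbb R^d$, $d\ge 2$, as
$$f=g\circ q_\theta,\qquad q_\theta(x)=(x-\mu)^TA(x-\mu),\qquad \theta=(\mu,A),\tag{1.1}$$
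where $A$ is symmetric and positive definite with $\det A=1$. The scale is absorbed in the generator $g$, which has Hölder smoothness $s$. Put
$$\nu=\frac{d(d+3)}2,\qquad \kappa=\Big(\frac12-s\Big)_+,\qquad \gamma=\frac s{2s+1},\qquad \Lambda=\max\{1,\nu\kappa\}.$$
Under the conditions of Sections 2 and 3, the minimax uniform risk away from the centre is asymptotically $\Lambda^\gamma$ times the risk for known $\theta$. The latter is an explicit multiple of $(\ln n/n)^\gamma$, so Liebscher's rate is minimax. There are three regimes.

- For $s>1/2$ a plug-in kernel estimator attains the exact constant.
- For $1/2-1/\nu\le s\le1/2$ the parameters still cost nothing. However, as soon as $s<1/2$, plugging in the sample mean loses a power of $n$.
- For $s<1/2-1/\nu$ no estimator matches the risk for known parameters, although they are $\sqrt n$-estimable. The sample must be $\nu\kappa$ times larger.

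Exact constants in the uniform norm are due to Korostelev [9], Donoho [5] and, for univariate densities, Korostelev and Nussbaum [10]. Our treatment of known $\theta$ and of $s>1/2$ adapts their method. The main contribution is the range $s\le1/2$. Later work on elliptical densities includes sieve estimators [1], log-concave models [19] and the tuning of Liebscher's estimator for known parameters [16].

The closest results on the cost of a parameter concern index and rotation models. There an unknown direction causes a logarithmic loss in the pointwise rate; see Goldenshluger and Lepski [7], Lepski and Serdyukova [13], Lepski and Rebelles [12], and Serdyukova [17]. These results hold up to constant factors, in classes where the direction has no uniformly $\sqrt n$-consistent estimator. We know of no earlier result giving the exact constants or either threshold for the elliptical model.

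Our lower bounds combine nearly orthogonal alternatives, as in [13,17], with the truncated second moment method (cf. [8]). The upper bound follows the principle of Le Cam and Birgé of building estimators from tests (cf. [2]). It also counts moderately high peaks, an idea familiar from sparse signal detection [6].

Section 2 describes the model and the estimators. The results are stated in Section 3 and proved in Section 4.

## 2. Estimators

The pairs $\theta$ in (1.1) form a manifold of dimension $\nu-1$, on which we use the Euclidean distance. Let $\Theta$ be a nonempty compact subset which is the closure of its interior. Let $D\subset\mathbb R^d$ be a nonempty compact set containing no centre $\mu$ with $(\mu,A)\in\Theta$. Denote by $y_*>0$ and $y^*$ the minimum and maximum of $q_\theta(x)$ over $\Theta\times D$. We have
$$\int\varphi(q_\theta(x))\,dx=\int_0^\infty\varphi(y)w(y)\,dy,\qquad w(y)=\frac{\pi^{d/2}}{\Gamma(d/2)}\,y^{d/2-1}.$$

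Let $m$ be the largest integer less than $s$, and put $[g]_s=\sup_{y\ne z}|g^{(m)}(y)-g^{(m)}(z)|/|y-z|^{s-m}$. For positive constants $G,L,B$, let $\mathcal G$ be the set of functions $g$ on $[0,\infty)$ with
$$0\le g\le G,\qquad [g]_s\le L,\qquad \int gw=1,\qquad \int y^2g(y)w(y)\,dy\le B .$$
We observe independent $X_1,\dots,X_n$ with a density in $\mathcal F=\{g\circ q_\theta:g\in\mathcal G,\ \theta\in\Theta\}$.

Let $\phi$ minimize $\|\phi\|_2$ among the functions on $\mathbb R$ with $[\phi]_s\le1$ and $\phi(0)\ge1$. The minimizer exists, satisfies $\phi(0)=1$ and has compact support [5,11]. For $s\le1$,
$$\phi(t)=(1-|t|^s)_+,\qquad \|\phi\|_2^2=\frac{4s^2}{(s+1)(2s+1)}.$$
Moreover,
$$\int\phi u\ge\|\phi\|_2^2\qquad\text{whenever }[u]_s\le1,\ u(0)\ge1.\tag{2.1}$$
For $u\in L^2$ this is the first-order condition of the minimization. For general $u$, continue $u^{(m)}$ by constants outside an interval containing the support of $\phi$, and multiply $u$ by a smooth cutoff of growing width. This increases $[u]_s$ by $o(1)$, which a dilation removes.

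Define
$$v=\frac G{w(y_*)},\qquad \ell=\frac{\ln n}{2s+1},\qquad h=\Big(\frac{2v\ell}{nL^2\|\phi\|_2^2}\Big)^{1/(2s+1)},\qquad \rho=\rho_n=Lh^s.\tag{2.2}$$
For $\lambda>0$ put $h_\lambda=\lambda^{1/(2s+1)}h$, so that $Lh_\lambda^s=\lambda^\gamma\rho$. For $y\in Y=[y_*-h,y^*+h]$ let
$$T_{\theta,y,\lambda}(x)=\frac{\sqrt\lambda}{Lh_\lambda^{s+1}\|\phi\|_2^2}\;\frac{\phi((q_\theta(x)-y)/h_\lambda)}{w(q_\theta(x))}.$$

Let $R=\ln\ln n$. We set aside $\lceil n/R\rceil$ observations, with empirical measure $\mathbb P_2$. The others have empirical measure $\mathbb P_1$. From the observations set aside we estimate the first and second moments by medians of means. If $\Sigma$ is the covariance matrix, then $A=(\det\Sigma)^{1/d}\Sigma^{-1}$. This formula and a projection onto $\Theta$ give an estimator $\hat\theta\in\Theta$, defined arbitrarily if the estimate of $\Sigma$ is not positive definite. For $s>1/2$ we use the plug-in estimator
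$$\hat f_n=\hat g_n\circ q_{\hat\theta},\qquad \hat g_n(y)=\mathbb P_1T_{\hat\theta,y,1}\Big/\int T_{\hat\theta,y,1},\tag{2.3}$$
truncated to $[0,G]$.

For $s\le1/2$ we attach to each $f\in\mathcal F$ two acceptance events $E(f)\subset E_0(f)$, specified in Section 4. Let $\mathcal F_n\subset\mathcal F$ be a finite $n^{-2}$-net for the sum of the $L^1$ norm and the supremum norm $\|\cdot\|_D$ on $D$. It exists by the Arzelà–Ascoli theorem and the moment bound. Let $\mathcal C$ consist of those $f\in\mathcal F_n$ for which $E(f)$ occurs. If there are none, use $E_0(f)$ instead. Put
$$\hat f_n(x)=\frac12\Big(\max_{f\in\mathcal C}f(x)+\min_{f\in\mathcal C}f(x)\Big),\tag{2.4}$$
with $\hat f_n=0$ if $\mathcal C$ is still empty. This estimator need not be elliptical. It serves to show that the lower bounds are attained, and we make no claim of computational efficiency.

## 3. Asymptotic properties of the minimax risk

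The minimax risks for unknown and for known parameters are
$$M_n(D)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E_f\|\hat f-f\|_D,\qquad M_n^0(D)=\sup_{\theta\in\Theta}\inf_{\hat f}\sup_{g\in\mathcal G}\mathbb E_{g\circ q_\theta}\|\hat f-g\circ q_\theta\|_D .$$
The following condition ensures that the variance level $v$ is reached within the class. It is needed only for the lower bounds.

**Condition $\mathscr P$.** Some infinitely differentiable, compactly supported $g_0\in\mathcal G$ equals $G$ in a neighbourhood of $y_*$ and satisfies $[g_0]_s<L$ and $\int y^2g_0w<B$.

For any $s,G,\Theta,D$, this holds when $L$ and $B$ are large enough.

**Theorem 3.1.** *Let $s>0$, let $D$ be the closure of its interior, and assume Condition $\mathscr P$. Then, with $\rho_n$ from (2.2),*
$$\lim_{n\to\infty}\frac{M_n^0(D)}{\rho_n}=1,\qquad \lim_{n\to\infty}\frac{M_n(D)}{\rho_n}=\max\Big\{1,\ \frac{d(d+3)(1-2s)}4\Big\}^{s/(2s+1)}.$$

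The critical smoothness is $3/10$ in the plane and $7/18$ for $d=3$. It increases to $1/2$ with $d$. At a single point the parameters affect the rate itself.

**Theorem 3.2.** *Let $D=\{x\}$ and assume Condition $\mathscr P$. Then $M_n^0(D)=O(n^{-\gamma})$ for all $s>0$, and $M_n(D)=O(n^{-\gamma})$ for $s\ge1/2$. For $s<1/2$,*
$$\lim_{n\to\infty}\frac{M_n(D)}{\rho_n}=\big((\nu-1)\kappa\big)^\gamma .$$

The form of $\Lambda$ has the following informal explanation. For known $\theta$ there are about $e^\ell$ disjoint elliptical shells of width $h$. Moment estimators leave about $e^{(\nu-1)\kappa\ell}$ values of $\theta$ unresolved at this width. Counting all the resulting shells suggests the factor $1+(\nu-1)\kappa$, which is strictly larger than $\Lambda$ for every $s<1/2$. But competing shells force an error only where they cross, and a given shell is crossed by about $e^{\nu\kappa\ell}$ others. Furthermore, a generator with many high peaks reveals $\theta$. The two difficulties therefore combine through a maximum.

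Estimators of the type used in [14] cannot achieve these results for $s<1/2$.

**Proposition 3.3.** *Let $s<1/2$ and $f=g\circ q_\theta\in\mathcal F$. Suppose that $x_0$ is an interior point of $D$ and that $|g(y)-g(y_0)|\ge c|y-y_0|^s$ near $y_0=q_\theta(x_0)$, with $c>0$. Then there is $c'>0$ such that*
$$\|\tilde g\circ q_\eta-f\|_D\ge c'\|\eta-\theta\|^s$$
*for every function $\tilde g$ and every $\eta$ near $\theta$.*

Suppose that $\eta$ is computed from the sample mean and covariance. By the central limit theorem the error is then at least of order $n^{-s/2}$ in probability, whatever the kernel, bandwidth or transformation. This exceeds $\rho_n$ by a power of $n$.

## 4. Proofs

Throughout, $n$ is large and $\lambda$ ranges over a fixed finite set. Positive constants $c,C$ may depend on the model and on a fixed $\varepsilon>0$. All $O$- and $o$-terms are uniform in the densities and parameters involved. We write $|S|$ for volume, identify sets with their indicators, and put
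$$Z_f(T)=\mathbb P_1T-\int Tf,\qquad r=\frac{\ln n}{\sqrt n},\qquad \tau=e^{-\sqrt R},\qquad Y_n=Y\cap (h/R)\mathbb Z .$$
By (2.2),
$$\rho^2h\asymp\ell/n,\qquad \ln(1/h)=\ell+O(R),\qquad \ln(1+r/h)=\kappa\ell+O(R).\tag{4.1}$$
For $g\in\mathcal G$ we have, on bounded sets,
$$|g\circ q_\theta-g\circ q_\eta|\le C\|\theta-\eta\|^{\min\{s,1\}}.\tag{4.2}$$

We begin with two geometric lemmas. Let $U_{\theta,y}$ be the image of the uniform distribution on the unit sphere under $u\mapsto\mu+\sqrt yA^{-1/2}u$. Lebesgue measure equals $\int U_{\theta,y}\,w(y)\,dy$.

**Lemma 4.1.** *Let $\theta_1,\theta_2$ lie in a fixed compact neighbourhood of $\Theta$, let $\delta=\|\theta_1-\theta_2\|>0$ be sufficiently small, and let $y\in[y_*/2,2y^*]$. The polynomial $p=(q_{\theta_2}-q_{\theta_1})/\delta$ has bounded coefficients, and its oscillation on $\{q_{\theta_1}=y\}$ is at least $c$. Moreover,*
$$U_{\theta_1,y}\{|p-a|\le\xi\}\le C\xi^{1/4}\qquad(a\in\mathbb R,\ \xi>0).\tag{4.3}$$

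**Proof.** Boundedness is clear. As $\delta\to0$, every subsequential limit of $p$ has the form
$$(x-\mu)^T\dot A(x-\mu)-2\dot\mu^TA(x-\mu),\qquad \|(\dot\mu,\dot A)\|=1,\quad \operatorname{tr}(A^{-1}\dot A)=0.$$
Suppose this is constant on the limiting ellipsoid. Its odd part gives $\dot\mu=0$. Its even part shows that $\dot A$ is a multiple of $A$, and so $\dot A=0$. This contradiction proves the oscillation bound.

Now view $p-a$ as a function on the sphere. Its modulus has maximum at least $c/2$. On a great circle through a maximizer, $|p-a|$ has the form $a_0\prod_j|e^{it}-z_j|$ with at most four factors. If $|p-a|\le\xi$ and $\xi$ is small, then $|e^{it}-z_j|\le C\xi^{1/4}(1+|z_j|)$ for some $j$. This confines $t$ to a set of length $O(\xi^{1/4})$. Integration in polar coordinates about the maximizer gives (4.3). □

The next lemma says that two elliptical functions with different contours can be close only if both are locally almost constant.

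**Lemma 4.2.** *There is $c_0\in(0,1]$, and for each $K\ge1$ there is $C$, with the following property. Let $f_i=g_i\circ q_{\theta_i}\in\mathcal F$, let $\delta,y$ be as in Lemma 4.1 with $\delta$ small enough in terms of $K$, and let $0<b\le c_0\delta$. Let $\mathcal S$ be the class of sets defined by at most $2d+2$ polynomial inequalities of degree at most two. Suppose that*
$$\Big|\int_S(f_1-f_2)\Big|\le\Delta b\quad\text{for all } S\in\mathcal S \text{ with } S\subset\{|q_{\theta_1}-y|\le C\delta\},\ |S|\le Cb .$$
*Then the averages of $g_1$ and of $g_2$ over all subintervals of $[y-K\delta,y+K\delta]$ of length $b$ lie within $C\Delta$ of one another.*

**Proof.** By Lemma 4.1, the tangential gradient of $p$ has norm at least $c$ at some point $x_1$ of $\{q_{\theta_1}=y\}$. Hence we can choose $d-2$ coordinates $z$ of $x$ such that the Jacobian determinant $j$ of the map $(q_{\theta_1},p,z)$ satisfies $|j(x_1)|\ge c$. Note that $j$ is a quadratic polynomial.

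The derivatives of this map are locally bounded. By the inverse function theorem it is injective, with $c\le|j|\le C$, on a ball $O$ of fixed radius about $x_1$. The image of $O$ contains a cube of fixed half-width $c_1\le1$ about the image of $x_1$.

Call two intervals $I_1,I_2$ within distance $O(\delta)$ of $y$ *linked* if $|t_2-t_1-\delta p(x_1)|\le c_1\delta$ for all $t_i\in I_i$. For linked intervals put
$$S=\{x\in O:\ q_{\theta_1}\in I_1,\ q_{\theta_2}\in I_2,\ \|z-z(x_1)\|_\infty\le c_1\}.$$
A change of variables gives $|S|\le C|I_1||I_2|/\delta$ and
$$\int_S|j|(f_1-f_2)=(2c_1)^{d-2}\,\frac{|I_1||I_2|}\delta\,\big(\operatorname{av}_{I_1}g_1-\operatorname{av}_{I_2}g_2\big).$$
The left side equals $\int_0^C\int_{S\cap\{|j|>t\}}(f_1-f_2)\,dx\,dt$. These sets belong to $\mathcal S$, since $j$ has constant sign on $O$.

Take $c_0=c_1/4$ and $b'=b\lfloor c_0\delta/b\rfloor\asymp\delta$. It follows that, for linked intervals of lengths $b$ and $b'$ in either order, the two averages differ by $O(\Delta)$.

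Two intervals of length $b$ whose midpoints are at most $c_0\delta$ apart are linked to a common interval of length $b'$. A bounded number of such steps shows that all averages of $g_1$ of length $b$ within distance $O(\delta)$ of $y$ agree up to $O(\Delta)$. The same holds for $g_2$. Finally, an average of length $b'$ is a mean of averages of length $b$, so one linked pair compares $g_1$ with $g_2$. □

We turn to the stochastic terms. Let $E_0(f)$ be the event that
$$\|\hat\theta-\theta\|\le r\qquad\text{and}\qquad |Z_f(S)|\le C_0\rho\sqrt{h(|S|+h)}\quad\text{for all }S\in\mathcal S.\tag{4.4}$$

**Lemma 4.3.** *If $C_0$ is large enough, then $P_f(E_0(f))\ge1-C/n$.*

**Proof.** Consider $k$ observations with variance $\sigma^2$. With probability at least $1-1/n$, their median of means with $\lceil8\ln n\rceil$ blocks has error at most $C\sigma\sqrt{\ln n/k}$ [15]. Fourth moments are bounded on $\mathcal F$. Also $\Sigma=d^{-1}\mathbb Eq_\theta(X)\,A^{-1}$, and $\mathbb Eq_\theta(X)\ge c$ because $g\le G$. So $\theta$ is a uniformly locally Lipschitz function of the moments, which gives the first bound.

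The class $\mathcal S$ has finite Vapnik–Chervonenkis dimension. By the relative deviation inequalities for such classes [3, Section 5], with probability at least $1-1/n$,
$$|Z_f(S)|\le C\Big(\sqrt{P_f(S)\ln n/n}+\ln n/n\Big)\qquad(S\in\mathcal S).$$
Now use $P_f(S)\le G|S|$ and (4.1). □

A *$J$-average* is a function $J^{-1}\sum_{j=1}^J\pm T_{\eta,y_j,\lambda}$ whose summands have disjoint supports.

**Lemma 4.4.** (a) *We have $\int|T_{\eta,y,\lambda}|\le C/\rho$. If $[u]_s\le L$ and $u(y)\ge\lambda^\gamma\rho$, then $\int T_{\eta,y,\lambda}\cdot(u\circ q_\eta)\ge\sqrt\lambda$.*

(b) *Let $0\le t\le C$, and let $\mathcal T$ be a nonrandom family of $J$-averages with $\ln\#\mathcal T\le J\ell(t+C/R)$. With $P_f$-probability at least $1-2\exp(-J\ell/(2\sqrt R))$,*
$$\max_{T\in\mathcal T}|Z_f(T)|\le\sqrt t+R^{-1/4}.\tag{4.5}$$

**Proof.** Part (a) follows from (2.1) by scaling. For a $J$-average $T$, the bound $f\le G$ and (2.2) give
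$$\int T^2f\le\frac{(1+Ch)\lambda v}{JL^2h_\lambda^{2s+1}\|\phi\|_2^2}=\frac{(1+Ch)n}{2J\ell},\qquad \|T\|_\infty\le\frac C{J\rho h}\le \frac{C\rho n}{J\ell}.$$
For bounded $z$, Bernstein's inequality yields $P_f(|Z_f(T)|>z)\le2\exp(-(1-C/R)J\ell z^2)$. Take $z=\sqrt t+R^{-1/4}$, note that $z^2\ge t+R^{-1/2}$, and sum over $\mathcal T$. □

**Lemma 4.5.** *For all $s$, $M_n^0(D)\le(1+o(1))\rho$. For $s>1/2$, also $M_n(D)\le(1+o(1))\rho$.*

**Proof.** Use (2.3), with $\hat\theta=\theta$ for the first assertion. For $s>1/2$ we have $r^{\min\{s,1\}}=o(\rho)$. So in both cases, on $E_0(f)$, we have $f=g\circ q_{\hat\theta}+o(\rho)$ on bounded sets.

Write $T_y=T_{\hat\theta,y,1}$ and $a=\|\phi\|_2^2/\int\phi$, so that $\int T_y=1/(a\rho)$. Lemma 4.4(a) with $u=\rho\pm(g-g(y))$ gives
$$|\hat g_n(y)-g(y)|\le(1-a)\rho+a\rho|Z_f(T_y)|+o(\rho).$$

Let $\varphi$ be absolutely continuous and supported in an interval $[t_0,t_1]$ of length $O(h)$ that meets $Y$. By (4.4),
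$$|Z_f(\varphi\circ q_{\hat\theta})|=\Big|\int\varphi'(t)Z_f(\{t<q_{\hat\theta}\le t_1\})\,dt\Big|\le C\rho h\|\varphi'\|_1.$$
Hence $|Z_f(T_y)|\le C$ on $E_0(f)$. Translation of $\phi'$ is continuous in $L^1$, so also $Z_f(T_y-T_z)=o(1)$ for $|y-z|\le h/R$.

Apply Lemma 4.4(b), conditionally on $\hat\theta$, to $\{T_y:y\in Y_n\}$ with $t=1$. The loss is then at most $(1+o(1))\rho$ with probability $1-o(1)$. It is at most $C\rho$ on $E_0(f)$, and at most $G$ always. □

In Lemmas 4.6–4.9 we assume $s\le1/2$. Let $\Theta_n$ be a maximal $(h/R)$-separated subset of $\Theta$. A ball of radius $u$ contains at most $C(1+Ru/h)^{\nu-1}$ of its points. We denote by $\vartheta$, $\vartheta_i$ the points of $\Theta_n$ nearest to $\theta$, $\theta_i$. Let $\bar g(y)$ be the average of $g$ over the interval of length $Rh$ centred at $y$.

**Lemma 4.6.** *Let $f_i=g_i\circ q_{\theta_i}\in\mathcal F$ satisfy $E_0(f_1)\cap E_0(f_2)\ne\emptyset$, and put $\delta=\|\theta_1-\theta_2\|$. Then $\|f_1-f_2\|_D\le C\rho$. If $\delta\ge R^2h$, the following also hold for $y\in Y$.*

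(a) *$\bar g_1(y)-\bar g_2(z)=o(\rho)$ whenever $|z-y|=O(\delta)$.*

(b) *If $\sigma=\pm1$ and $\sigma(g_1(y)-\bar g_1(y))\ge\lambda^\gamma\rho$, then*
$$\sigma\int T_{\vartheta_1,y,\lambda}(f_1-f_2)\ge\sqrt\lambda-o(1).$$

**Proof.** By (4.4), $\delta\le2r$ and
$$\Big|\int_S(f_1-f_2)\Big|\le2C_0\rho\sqrt{h(|S|+h)}\qquad(S\in\mathcal S).\tag{4.6}$$
So for $h\le b\le c_0\delta$, Lemma 4.2 applies with $\Delta=C\rho\sqrt{h/b}$.

If $\delta\ge h/c_0$, take $b=h$. With the Hölder condition, this shows that all values of $g_1$ and $g_2$ within distance $O(\delta)$ of $y$ agree up to $O(\rho)$. If $\delta<h/c_0$ and $x\in D$, both densities oscillate by $O(\rho)$ on $\{|q_{\theta_1}-q_{\theta_1}(x)|\le h\}$. By (4.6) their averages on this set differ by $O(\rho)$. In either case $\|f_1-f_2\|_D\le C\rho$.

Now let $\delta\ge R^2h$. Taking $b=Rh$ gives (a). By Lemma 4.4(a) and (4.2),
$$\sigma\int T_{\vartheta_1,y,\lambda}\,(f_1-\bar g_1(y))\ge\sqrt\lambda-o(1).$$
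For (b) it therefore suffices to show that
$$\rho^{-1}\int(f_2-\bar g_1(y))\,dU_{\vartheta_1,t}=o(1)\qquad\text{for }|t-y|\le Ch.\tag{4.7}$$

Put $\delta'=\|\vartheta_1-\theta_2\|\sim\delta$. Let $P$ be the polynomial $(q_{\theta_2}-q_{\vartheta_1})/\delta'$ on $\{q_{\vartheta_1}=t\}$, transferred to the unit sphere. The left side of (4.7) is the spherical mean of $H'(P)$, where
$$H(z)=\rho^{-1}\int_0^z\big(g_2(t+\delta'\zeta)-\bar g_1(y)\big)\,d\zeta .$$
On bounded intervals $|H'|\le C$, by the case $b=h$ above. Cutting the integral into pieces of length $Rh/\delta'=o(1)$ and using (a), we get $H=o(1)$ there.

By Lemma 4.1, any sequence of these polynomials $P$ has a subsequence converging to a limit that is not constant on the sphere. The critical points of the limit form a closed null set. Let $\chi$ be a smooth function on the sphere with values in $[0,1]$ that vanishes near this set. Integration by parts on the sphere gives
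$$\int\chi H'(P)=-\int H(P)\operatorname{div}\Big(\frac{\chi\nabla P}{|\nabla P|^2}\Big)\to0 .$$
The remaining part is at most $C\int(1-\chi)$, which can be made arbitrarily small. This proves (4.7). □

**Lemma 4.7.** *Let $a>0$, and let $E(f)\subset E_0(f)$ be events with $\inf_fP_f(E(f))\to1$. Suppose that $E(f_1)\cap E(f_2)\ne\emptyset$ implies $\|f_1-f_2\|_D\le2a\rho$. Then the estimator (2.4) has maximal risk at most $(a+o(1))\rho$.*

**Proof.** For $f\in\mathcal F_n$ the loss is at most $a\rho$ on $E(f)$. It is at most $C\rho$ on $E_0(f)$ by Lemma 4.6, and at most $G$ always. Replacing $f\in\mathcal F$ by a nearest element of $\mathcal F_n$ changes the law of the sample in total variation, and hence the risk, by $O(1/n)$. □

We now construct the events for Theorem 3.1. Let $1/\varepsilon$ be a positive integer and put $\mathcal L=\varepsilon\mathbb Z\cap[0,2\Lambda+3]$. For $f=g\circ q_\theta$ and $\lambda\in\mathcal L$, define the set of peaks of strength $\lambda$ and its logarithmic size by
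$$Y_f(\lambda)=\{y\in Y_n:|g(y)-\bar g(y)|\ge\lambda^\gamma\rho\},\qquad \beta_f(\lambda)=\ell^{-1}\ln\max\{1,\#Y_f(\lambda)\}.$$
If $\lambda>0$ and $Y_f(\lambda)\neq\emptyset$, select $J_f(\lambda)\ge c\,\#Y_f(\lambda)/R$ of its points such that the functions $T_{\vartheta,y,\lambda}$ have disjoint supports. Let $T_f^\lambda$ be their average, each taken with the sign of $g(y)-\bar g(y)$.

We also need a wider scale $b_*=R^5h$. Let $g^*(y)$ be the average of $g$ over $[y-b_*,y+b_*]$, and let $y_f$ maximize $|g-g^*|$ over $Y_n$. Put $S_{\eta,y}=\{|q_\eta-y|\le b_*\}$ and
$$W_{\eta,y}=T_{\eta,y,1+\varepsilon}-\Big(\int T_{\eta,y,1+\varepsilon}\Big)\frac{1_{S_{\eta,y}}}{|S_{\eta,y}|}.$$
Let $\hat y_\eta$ be the smallest maximizer of $|\mathbb P_1W_{\eta,y}|$ over $Y_n$. Cut the shell $H_\eta=\{|q_\eta-\hat y_\eta|\le4b_*\}$ into cells, using a fixed grid of cubes of side $\tau$ and the level sets $q_\eta\in\tau h\mathbb Z$. There are $O(R^5\tau^{-d-1})$ cells.

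In the following list $\eta\in\Theta_n$, $y\in Y_n$, $\lambda,\lambda'\in\mathcal L$ and $\lambda>0$. The event $E(f)$ requires $E_0(f)$, and it requires (4.5) for each of these families:

1. the $T_{\eta,y,1+\varepsilon}$ with $\|\eta-\theta\|\le h$, with $t=1$;
2. for each $\lambda$, the $T_{\vartheta,y,\lambda}$ with $y\in Y_f(\lambda)$, with $t=\beta_f(\lambda)$;
3. for each $\lambda,\lambda'$, the $T_{\eta,y,\lambda}$ with $\|\eta-\theta\|\le Rr$ and $\operatorname{dist}(y,Y_f(\lambda'))\le Rr$, with $t=\nu\kappa+\beta_f(\lambda')$;
4. for each $J\ge R$, all $J$-averages with parameters in the grids, with $t=(1-\ell^{-1}\ln J)_+$;
5. each single function $T_f^\lambda$, and the single function $T_{\vartheta,y_f,1+\varepsilon}$, with $t=0$.

Finally, $E(f)$ requires
$$\sum_{\text{cells }Q\text{ of }H_\eta}|\mathbb P_2(Q)-P_f(Q)|\le\tau h\rho\qquad\text{whenever }\|\eta-\theta\|\le2R^2h.\tag{4.8}$$

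**Lemma 4.8.** $\inf_fP_f(E(f))\to1$.

**Proof.** By (4.1), families 1, 2, 3 and 5 satisfy the cardinality condition of Lemma 4.4(b). In family 3, the choice of $\eta$ contributes $(\nu-1)\kappa$ to $t$, and the choice of $y$ contributes $\kappa+\beta_f(\lambda')$. For family 4 the logarithm of the cardinality is at most
$$C\ell+J\ln(2e\,\#Y_n/J)\le J\ell(t+C/R).$$
The failure probabilities sum to $o(1)$, also over $J$.

Condition on the first subsample. By the Cauchy–Schwarz inequality, the sum in (4.8) has expectation at most
$$C\big(R^5\tau^{-d-1}\,b_*R/n\big)^{1/2}\le CR^6\tau^{-(d+1)/2}e^{-R/2}h\rho .$$
There are $O(R^{3\nu})$ values of $\eta$ in (4.8), so Markov's inequality completes the proof. □

The next lemma is the main step of the upper bound.

**Lemma 4.9.** *If $E(f_1)\cap E(f_2)\ne\emptyset$, then $\|f_1-f_2\|_D\le2(\Lambda+2\varepsilon)^\gamma\rho$.*

**Proof.** Fix a sample in both events, and suppose that the bound fails at $x\in D$. Put $\delta=\|\theta_1-\theta_2\|\le2r$, and let $y_i\in Y_n$ be nearest to $q_{\theta_i}(x)$. Then $|y_1-y_2|\le C\delta+h/R$ and
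$$|g_1(y_1)-g_2(y_2)|\ge2(\Lambda+2\varepsilon)^\gamma\rho-o(\rho).\tag{4.9}$$
We repeatedly use the identity $\int T(f_1-f_2)=Z_{f_2}(T)-Z_{f_1}(T)$.

(i) *Case $\delta\le h/R$.* Apply Lemma 4.4(a) to $u=\pm(g_1-g_2)/2$ and use (4.2). This gives
$$\Big|\int T_{\vartheta_1,y_1,1+\varepsilon}(f_1-f_2)\Big|\ge2\sqrt{1+\varepsilon}-o(1).$$
By family 1, for both densities, the left side is at most $2+o(1)$. This is a contradiction.

(ii) *Case $h/R<\delta<R^2h$.* We show that $g_1$ oscillates near $\hat y_{\vartheta_1}$, and then that it is almost constant there.

Up to $O(b_*)=o(\rho)$, the number $g_i^*(y_i)$ is the average of $f_i$ over $S_i=S_{\theta_i,y_i}$. By (4.6), the averages of $f_1$ and $f_2$ over $S_1$ differ by $o(\rho)$. We have $|S_1\triangle S_2|\le C\delta$, and $f_2$ oscillates by $O(b_*^s)$ on $S_1\cup S_2$. So its averages over these two sets differ by
$$O(b_*^{s-1}\delta)=O(R^{5s-3}\rho)=o(\rho).$$
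Thus $g_1^*(y_1)-g_2^*(y_2)=o(\rho)$. By (4.9), after relabelling if necessary, $|g_1-g_1^*|\ge(1+\varepsilon)^\gamma\rho$ at $y_1$, and hence at $y_{f_1}$.

Write $W_y=W_{\vartheta_1,y}$ and $\hat y=\hat y_{\vartheta_1}$. By Lemma 4.4(a) and (4.2), $|\int W_{y_{f_1}}f_1|\ge\sqrt{1+\varepsilon}-o(1)$. By (4.4), $Z_{f_1}(W_y)=Z_{f_1}(T_{\vartheta_1,y,1+\varepsilon})+o(1)$. Families 1 and 5 now give
$$\Big|\int W_{\hat y}f_1\Big|\ge|\mathbb P_1W_{y_{f_1}}|-1-o(1)\ge\sqrt{1+\varepsilon}-1-o(1).$$
Since $\int W_{\hat y}=0$ and $\int|W_{\hat y}|\le C/\rho$, the oscillation of $g_1$ on $I=[\hat y-2b_*,\hat y+2b_*]$ is at least $c\rho$.

On the other hand, $q_{\theta_i}$ varies by at most $CR^2\tau h$ on each cell of $H_{\vartheta_1}$. So $f_i$ varies there by at most $C(R^2\tau)^s\rho$. By (4.8) for both densities,
$$\int_{H_{\vartheta_1}}|f_1-f_2|\le2\tau h\rho+Cb_*(R^2\tau)^s\rho\le CR^6\tau^sh\rho .$$
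Hence Lemma 4.2 applies at every $y\in I$, with $b=c_0h/R$ and $\Delta=CR^7\tau^s\rho$. Cover $I$ by $O(R^6)$ consecutive intervals of length $b$. On each of them $g_1$ oscillates by $O(R^{-s}\rho)$, and consecutive averages differ by $O(\Delta)$. The oscillation on $I$ is therefore $O((R^{13}\tau^s+R^{-s})\rho)=o(\rho)$, a contradiction.

(iii) *Case $\delta\ge R^2h$.* We first show that neither generator has many high peaks:
$$\beta_{f_i}(\lambda)\le(1-\lambda)_++o(1)\qquad(\lambda\in\mathcal L,\ i=1,2).\tag{4.10}$$
By symmetry let $i=1$. The claim is clear if $\lambda=0$, if $Y_{f_1}(\lambda)$ is empty, or if $J=J_{f_1}(\lambda)<R$. Otherwise we use Lemma 4.6(b), family 5 for $f_1$ and family 4 for $f_2$, and obtain
$$\sqrt\lambda-o(1)\le\int T_{f_1}^\lambda(f_1-f_2)\le\sqrt{(1-\ell^{-1}\ln J)_+}+o(1).$$
Since $\ell^{-1}\ln J=\beta_{f_1}(\lambda)+o(1)$, this proves (4.10).

Define $a_i\ge0$ by $|g_i(y_i)-\bar g_i(y_i)|=a_i^\gamma\rho$, and assume $a_1\ge a_2$. By (4.9) and Lemma 4.6(a), $a_1^\gamma+a_2^\gamma\ge2(\Lambda+2\varepsilon)^\gamma-o(1)$. Concavity gives $a_1+a_2\ge2\Lambda+4\varepsilon-o(1)$. Let $\lambda_i$ be the largest element of $\mathcal L$ not exceeding $a_i$. Then $y_i\in Y_{f_i}(\lambda_i)$ and
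$$\lambda_1+\lambda_2\ge2\Lambda+\varepsilon,\qquad\lambda_1\ge\Lambda+\varepsilon/2.\tag{4.11}$$

Let $T=T_{\vartheta_1,y_1,\lambda_1}$. Since $\lambda_1>1$, (4.10) and family 2 give $Z_{f_1}(T)=o(1)$. For $f_2$, the function $T$ belongs to family 3 with $\lambda'=\lambda_2$. By Lemma 4.6(b) and (4.10),
$$\lambda_1\le\nu\kappa+(1-\lambda_2)_++o(1).$$
If $\lambda_2\ge1$, then $\lambda_1\le\Lambda+o(1)$. If $\lambda_2<1$, then $\lambda_1+\lambda_2\le\nu\kappa+1+o(1)\le2\Lambda+o(1)$. Both conclusions contradict (4.11). □

We now prepare the lower bounds, assuming Condition $\mathscr P$. Fix $\varepsilon\in(0,1/2)$ and $\lambda>0$. For $a<1$ close to $1$, the generator $g_a(y)=a^{d/2}g_0(ay)$ satisfies the constraints involving $G,L,B$ strictly. It equals $G_a=a^{d/2}G$ on an open interval around $y_*$, which we call the plateau.

Choose $a$, an interior point $\theta_0=(\mu_0,A_0)$ of $\Theta$ and a point $x_0\in D$ such that $y_0=q_{\theta_0}(x_0)$ lies in the plateau and
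$$\omega:=(1+\varepsilon)(1-\varepsilon)^2\,v\,w(y_0)/G_a<1.$$
For Theorem 3.1 we take $x_0$ in the interior of $D$. Put
$$\psi_{\theta,y}=(1-\varepsilon)\lambda^\gamma\rho\,\phi\big((q_\theta-y)/h_\lambda\big).$$
We use functions of the form
$$\tilde f=g_a\circ q_\theta+\sum_j\pm\psi_{\theta,y_j},\tag{4.12}$$
where $\theta=\theta_0+o(1)$ and the levels $y_j=y_0+o(1)$ are $Rh$-separated. Then $\int\tilde f=1+o(\rho)$.

The normalized function $\tilde f/\int\tilde f$ belongs to $\mathcal F$. Only the Hölder condition needs checking. Two arguments at distance less than $Rh/2$ meet at most one bump, and at larger distances the Hölder quotient of the bumps is $o(1)$. So the quotient is at most $(1-\varepsilon)L$ when both arguments lie in the plateau. If one lies outside, it is at most $[g_a]_s+o(1)$.

Let $\bar n=(1+\varepsilon)n$. A Poisson process with intensity $\bar n\tilde f$ has at least $n$ points, except with probability $e^{-cn}$. Given their number, the points are independent with density $\tilde f/\int\tilde f$. Estimators may be truncated to $[0,G]$. It therefore suffices, up to $o(\rho)$, to bound the risk of estimating $\tilde f$ from this process.

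Let $\Pi_0$ be the Poisson law with intensity $\bar nf_0$, where $f_0=g_a\circ q_{\theta_0}$. Let $V^\pm_{\theta,y}$ be the likelihood ratio of the intensity $\bar n(f_0\pm\psi_{\theta,y})$ with respect to $\Pi_0$. Omitting the indices,
$$\ln V^\pm=\sum_i\ln\Big(1\pm\frac{\psi(X_i)}{G_a}\Big)\mp\bar n\int\psi,\qquad \frac{\bar n}{2G_a}\int\psi^2=(\omega\lambda+o(1))\ell .$$
Under both laws $\ln V^\pm$ has variance $O(\ell)$. Expanding the logarithm gives, in probability,
$$\ell^{-1}\ln V^\pm\to-\omega\lambda\ \text{ under }\Pi_0,\qquad \ell^{-1}\ln V^\pm\to\omega\lambda\ \text{ under }V^\pm d\Pi_0.\tag{4.13}$$

**Lemma 4.10.** *Under the assumptions of Theorem 3.1, $M_n^0(D)\ge(1-o(1))\rho$.*

**Proof.** In (4.12) take $\lambda=1$, $\theta=\theta_0$ and independent uniform signs. Use the levels $y_j=y_0+jRh$ for $1\le j\le N=\lceil e^{(1+\omega)\ell/2}\rceil$. Since $NRh\to0$, all these levels are attained in $D$.

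An estimate with error below $(1-\varepsilon)\rho$ determines every sign. The bumps have disjoint supports, so the probability of recovering all signs is at most
$$\prod_j\tfrac12\mathbb E_0\max\{V_j^+,V_j^-\}=\prod_j\big(1-\tfrac12\mathbb E_0\min\{V_j^+,V_j^-\}\big)\le\big(1-e^{-(\omega+o(1))\ell}\big)^N,$$
by (4.13). This tends to zero, and $\varepsilon$ is arbitrary. □

**Lemma 4.11.** *Let $s<1/2$ and $r_0=n^{-1/2}/R$. Let $\mathcal A$ be an $(h\ln^5n)$-separated set of pairs $(\theta,y)$ within distance $O(r_0)$ of $(\theta_0,y_0)$, with $\ln\#\mathcal A\ge(\lambda-o(1))\ell$. For either fixed sign, consider the uniform mixture over $\mathcal A$ of the Poisson laws with intensities $\bar n(g_a\circ q_\theta\pm\psi_{\theta,y})$. Its total variation distance from $\Pi_0$ tends to zero.*

**Proof.** The function $z\mapsto g_a(\|z\|^2)$ is smooth, nonnegative and compactly supported, so its square root is Lipschitz. Also $g_a\circ q_\theta=f_0$ on the support of $\psi_{\theta,y}$. Replacing $g_a\circ q_\theta$ by $f_0$ therefore changes each Poisson law by a squared Hellinger distance $O(nr_0^2)=o(1)$. It remains to show that the mean of the ratios $V=V^\pm_{\theta,y}$ over $\mathcal A$ tends to $1$ in $L^1(\Pi_0)$.

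Take distinct elements $(\theta,y)$ and $(\theta',y')$ of $\mathcal A$. On the intersection of the supports of their bumps $\psi,\psi'$,
$$|q_{\theta'}-q_\theta-(y'-y)|\le Ch.$$
If the intersection is nonempty, the separation forces $\|\theta-\theta'\|\ge ch\ln^5n$. By (4.3) the intersection has volume $O(h\ln^{-5/4}n)$. Hence
$$\mathbb E_0VV'=\exp\Big(\frac{\bar n}{G_a}\int\psi\psi'\Big)=\exp\big(O(\ln^{-1/4}n)\big)=1+o(1).$$

Let $\tilde V=V\,1\{V\le e^{(1+\omega)\lambda\ell/2}\}$. By (4.13), $\mathbb E_0\tilde V\to1$. Moreover $\mathbb E_0\tilde V^2\le e^{(1+\omega)\lambda\ell/2}=o(\#\mathcal A)$. The mean of the $\tilde V$ thus has expectation $1-o(1)$ and second moment at most $1+o(1)$. It tends to $1$ in $L^2$, and it differs from the mean of the $V$ by $o(1)$ in $L^1$. □

**Proof of Theorem 3.1.** The upper bounds follow from Lemma 4.5 and Lemmas 4.7–4.9, since $\varepsilon$ is arbitrary. Lemma 4.10 gives $M_n(D)\ge M_n^0(D)\ge(1-o(1))\rho$. It remains to prove that $M_n(D)\ge((\nu\kappa)^\gamma-o(1))\rho$ for $s<1/2$.

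Take $\lambda=\nu\kappa$. We construct two families of ellipsoids such that every member of the first crosses every member of the second inside $D$. Let $e$ be a unit tangent vector of $\{q_{\theta_0}=y_0\}$ at $x_0$. Put $\theta_1=(\mu_0-r_0A_0^{-1}e/2,\,A_0)$ and $y_1=q_{\theta_1}(x_0)$. Then
$$(q_{\theta_1}(x)-y_1)-(q_{\theta_0}(x)-y_0)=r_0\,e^T(x-x_0).$$
Let $\mathcal A_+$ and $\mathcal A_-$ be maximal $(h\ln^5n)$-separated subsets of the balls of radius $r_0/R$ about $(\theta_0,y_0)$ and $(\theta_1,y_1)$. These balls have dimension $\nu$, so $\ln\#\mathcal A_\pm=(\nu\kappa+o(1))\ell$. Let $\mathcal H_\pm$ be the set of functions $g_a\circ q_\theta\pm\psi_{\theta,y}$ with $(\theta,y)\in\mathcal A_\pm$.

Take $(\theta,y)\in\mathcal A_+$ and $(\theta',y')\in\mathcal A_-$. By the implicit function theorem there is a fixed $t_0>0$ and a continuous curve $x(t)$, $|t|\le t_0$, in $D\cap\{q_\theta=y\}$ with $e^T(x(t)-x_0)=t$. Along this curve $q_{\theta'}-y'=r_0(t+O(1/R))$, which changes sign. So the two ellipsoids meet in $D$. At a common point the corresponding functions take the values $G_a\pm(1-\varepsilon)\lambda^\gamma\rho$.

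For an estimator $\hat f$, let $d_\pm$ be its distance from $\mathcal H_\pm$ in $\|\cdot\|_D$. We have shown that $d_++d_-\ge2(1-\varepsilon)\lambda^\gamma\rho$. Let $\Pi_\pm$ be the two mixtures. By Lemma 4.11 the maximal risk is at least
$$\frac12\Big(\int d_+\,d\Pi_++\int d_-\,d\Pi_-\Big)\ge(1-\varepsilon)\lambda^\gamma\rho\int\min\{d\Pi_+,d\Pi_-\}=(1-\varepsilon-o(1))\lambda^\gamma\rho.\tag{4.14}$$
Let $\varepsilon\to0$. □

**Proof of Theorem 3.2.** For the bounds $O(n^{-\gamma})$, use (2.3) with bandwidth $n^{-1/(2s+1)}$ and two subsamples of equal size. Bias and standard deviation are $O(n^{-\gamma})$ when $\theta$ is known. Otherwise compute $\hat\theta\in\Theta$ from ordinary sample moments, so that $\mathbb E\|\hat\theta-\theta\|=O(n^{-1/2})$. By (4.2) the additional error is $O(n^{-\min\{s,1\}/2})$, which is $O(n^{-\gamma})$ for $s\ge1/2$.

Now let $s<1/2$ and $\Lambda_0=(\nu-1)\kappa$. For the lower bound take $\lambda=\Lambda_0$. Let $\mathcal A_+=\mathcal A_-$ consist of the pairs $(\theta,q_\theta(x))$, where $\theta$ runs through a maximal $(h\ln^5n)$-separated subset of the ball of radius $r_0$ about $\theta_0$. Then $\ln\#\mathcal A_\pm=(\Lambda_0+o(1))\ell$. All these ellipsoids pass through $x$, so (4.14) applies.

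For the upper bound put $\lambda=\Lambda_0+\varepsilon$. For $\eta\in\Theta_n$ let
$$T_\eta=T_{\eta,q_\eta(x),\lambda},\qquad Q_\eta=\{z:\|z-x\|\le\tau,\ |q_\eta(z)-q_\eta(x)|\le\tau h\},$$
so that $|Q_\eta|\asymp\tau^dh$. Let $E(f)$ require $E_0(f)$ together with

- $|Z_f(T_\vartheta)|\le R^{-1/4}$;
- $|Z_f(T_\eta)|\le\sqrt{\Lambda_0}+R^{-1/4}$ whenever $\|\eta-\theta\|\le Rr$;
- $|Z_f(Q_\eta)|\le\tau\rho|Q_\eta|$ whenever $\|\eta-\theta\|\le2R^2h$.

The first two requirements hold with probability $1-o(1)$ by Lemma 4.4(b). By Chebyshev's inequality the third fails with probability $O(R^{3\nu}\tau^{-d-2}/\ln n)=o(1)$.

Suppose that $E(f_1)$ and $E(f_2)$ both occur and that $|f_1(x)-f_2(x)|>2(\Lambda_0+2\varepsilon)^\gamma\rho$. If $\|\theta_1-\theta_2\|<R^2h$, both densities oscillate by $o(\rho)$ on $Q_{\vartheta_1}$, and their averages there differ by at most $2\tau\rho$. This is impossible.

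Otherwise put $y_i=q_{\vartheta_i}(x)$. By Lemma 4.6(a), after relabelling if necessary, $|g_1(y_1)-\bar g_1(y_1)|\ge\lambda^\gamma\rho$. Lemma 4.6(b) then yields
$$\sqrt{\Lambda_0+\varepsilon}-o(1)\le|Z_{f_1}(T_{\vartheta_1})|+|Z_{f_2}(T_{\vartheta_1})|\le\sqrt{\Lambda_0}+o(1),$$
which is also impossible. Apply Lemma 4.7 and let $\varepsilon\to0$. □

**Proof of Proposition 3.3.** Put $\delta=\|\eta-\theta\|$ and $y=q_\eta(x_0)$. For small $\delta>0$ we have $U_{\eta,y}(D)\ge c$. By (4.3) there is $x_1\in D$ with $q_\eta(x_1)=y$ and $c\delta\le|q_\theta(x_1)-y_0|\le C\delta$. The function $\tilde g\circ q_\eta$ takes the same value at $x_0$ and $x_1$, whereas $|f(x_1)-f(x_0)|\ge c\delta^s$. □
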